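# Lagrangian Duality for the Continuous Reformulation of Convex Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous reformulation of a cardinality constraint $\|x\|_0\le s$ is used both with and without the bound $y\ge0$ on its auxiliary variable. For convex problems, we study the Lagrangian dual in which the linear constraints on $y$ are kept explicit, and we show that this bound decides its tractability. With the bound, the dual value is NP-hard to compute. Without it, the dual function is obtained from $n+1$ convex programs. For $s\ge2$, bounded level sets, and a coordinatewise curvature condition with constant $\kappa$, the value of the latter dual lies between the optimal values for the cardinalities $s$ and $(s\sqrt\kappa+\sqrt{m+p+1})^2$, where $m+p$ counts the constraints other than bounds. The term $\kappa s^2$ is best possible. For strictly convex quadratic programs, $\kappa$ is the largest variance inflation factor, which may stay bounded while the condition number diverges. We also treat intermediate lower bounds on $y$ and derive a multiplier method with convex subproblems.

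## 1 Introduction

*Cardinality-constrained optimization problems* (CC) limit the number of nonzero variables and arise, for example, in portfolio selection and regression. Burdakov, Kanzow, and Schwartz [7] replaced the constraint $\|x\|_0\le s$ by the continuous system
$$x\circ y=0,\qquad e^\top y\ge n-s,\qquad 0\le y\le e .$$
Kanzow, Raharja, and Schwartz [15] proved that a standard safeguarded multiplier method, applied to this reformulation, has stationary feasible limit points under a quasinormality condition. Stronger stationarity properties of multiplier methods for CC have been obtained since, see [6, 20].

The reformulation in [15] differs from the original one in one detail: the bound $y\ge0$ is left out. This changes neither the feasible vectors $x$ nor the convergence theory of [15]. However, it turns the set of admissible $y$ into a simplex. Since multiplier methods originate in duality, it is natural to ask what the Lagrangian dual of the reformulation is, how good its bound is, and whether the omitted constraint matters for it. To our knowledge, these questions have not been studied.

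We answer them for smooth convex data with bounded level sets, keeping the linear constraints on $y$ explicit. We impose the lower bound $y_i\ge1-s/r$ with $r\in\{1,\dots,s\}$, so that $r=1$ gives the formulation from [15] and $r=s$ the one from [7]. Let $d_r$ be the dual value and $v_k$ the optimal value with at most $k$ nonzeros. The dual function is a minimum of $O(n^r)$ convex programs, and computing $d_s$ is NP-hard. Under a curvature condition with constant $\kappa$ that involves only $r$ coordinates at a time, our main result states that
$$v_k\le d_r\le v_s\qquad\text{for}\quad k=\big(\sqrt K+\sqrt{m+p+1}\big)^2,\quad K=\max\{2s,\ \kappa s^2/r\},$$
where $m$ and $p$ are the numbers of inequality and equality constraints. No $k<\kappa s^2/r$ has this property. In this sense, omitting $y\ge0$ makes the dual tractable at the price of squaring the cardinality.

The closest earlier estimate known to us is due to Askari, d'Aspremont, and El Ghaoui [2], see also [23]. For ridge-regularized problems, they bound the perspective relaxation from below by $v_{s+\varrho+2}$, where $\varrho$ is the rank of the data matrix. Our estimate involves neither a ridge term nor a rank, and we show that $d_1$ can exceed every perspective bound [12] by an arbitrary amount. Semidefinite relaxations are studied in [10, 22]; we do not claim that $d_1$ dominates them.

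A second line of work computes, for problems without side constraints, points with $k>s$ nonzeros whose value is at most $v_s+\varepsilon$. The best guarantees [3, 4, 19] need $k$ to be of order $s$ times a restricted condition number; see [18] for a conditional lower bound. The analysis of forward selection in [11] can be read in terms of our constant $\kappa$, but its support size grows with $\log(1/\varepsilon)$. Our cardinality bounds are independent of $\varepsilon$, allow convex side constraints, and can be $O(s)$ on problems for which those based on condition numbers grow like $\sqrt n$. On the other hand, restricted condition numbers cover underdetermined least squares problems, which our assumption does not.

Section 2 introduces the setting. The dual problem and its complexity are discussed in Section 3, and the duality gap is analyzed in Section 4. Section 5 presents the multiplier method, and Section 6 contains some final remarks.

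*Notation:* We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $e_S:=\sum_{i\in S}e_i$. The Hadamard product is $x\circ y$, and $a_+:=\max\{a,0\}$ componentwise. For a positive definite matrix $\Sigma$, we put $\|x\|_\Sigma^2:=x^\top\Sigma x$.

## 2 Preliminaries

For an integer $1\le s<n$, we consider the problem
$$\min_{x\in B}\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\|x\|_0\le s. \tag{2.1}$$
The following assumptions hold throughout:

- $B=B_1\times\dots\times B_n$, where each $B_i$ is a closed, possibly unbounded interval containing $0$.
- The functions $g_0:=f$ and $g_1,\dots,g_m$ are convex and belong to $C^2(\mathbb R^n,\mathbb R)$, and $h:\mathbb R^n\to\mathbb R^p$ is affine.
- The sublevel sets of $f$ in $B$ are bounded.

For real $k\ge0$, let $v_k$ be the optimal value of (2.1) with $s$ replaced by $k$, where $v_k=+\infty$ if that problem is infeasible. We abbreviate
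$$c:=m+p+1,\qquad N(K):=\big(\sqrt K+\sqrt c\big)^2 .$$

For $r\in\{1,\dots,s\}$, define
$$Y_r:=\{y\in\mathbb R^n\mid (1-\tfrac sr)e\le y\le e,\ e^\top y\ge n-s\}$$
and the reformulation
$$\min_{x\in B,\ y\in Y_r} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\circ y=0. \tag{2.2}$$
For $r=s$, the lower bound reads $y\ge0$. For $r=1$, it follows from the other constraints and can be omitted.

The feasible vectors $x$ of (2.2) are those of (2.1) for every $r$. Indeed, feasibility for (2.2) gives $\|x\|_0\le\sum_i(1-y_i)\le s$. Conversely, one can take $y=e-e_S$ with $S$ the support of $x$.

Our estimates depend on the following condition.

**Definition 2.1.** Let $\kappa\ge1$. Problem (2.1) is called *$(r,\kappa)$-conditioned* if there are numbers $L_{ji}\ge0$ such that, for all $j=0,\dots,m$ and $x,u\in B$:

(a) $\partial^2_{ii}g_j(x)\le L_{ji}$ for $i=1,\dots,n$;

(b) for every index set $S$ with $|S|\le r$,
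$$g_j(u)\ge g_j(x)+\nabla g_j(x)^\top(u-x)+\frac1{2\kappa}\sum_{i\in S}L_{ji}(u_i-x_i)^2 .$$

Affine functions satisfy (a) and (b) with $L_{ji}=0$. Smooth strongly convex functions satisfy them for every $r$, with $\kappa$ equal to their condition number. However, $\kappa$ can be much smaller. Consider
$$f(x)=\tfrac12x^\top Qx-b^\top x,\qquad Q\succ0,\quad\Sigma:=Q^{-1}. \tag{2.3}$$
The minimum of $d^\top Qd$ for prescribed $d_S$ is $d_S^\top(\Sigma_{SS})^{-1}d_S$. Hence (a) and (b) for $j=0$ mean
$$Q_{ii}\le L_{0i}\quad\text{and}\quad\Sigma_{SS}\preceq\kappa\operatorname{diag}(1/L_{0i})_{i\in S}\quad\text{for all }|S|\le r. \tag{2.4}$$
For $r=1$, the best constant is $\kappa=\max_iQ_{ii}(Q^{-1})_{ii}$, known in regression as the largest *variance inflation factor*.

## 3 The Dual Problem

For $w=(\lambda,\mu,\gamma)\in\mathbb R^m_+\times\mathbb R^p\times\mathbb R^n$, let
$$\mathcal L(x,y,w):=f(x)+\lambda^\top g(x)+\mu^\top h(x)+\gamma^\top(x\circ y),$$
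and define the dual function and the dual value by
$$q_r(w):=\inf_{x\in B,\ y\in Y_r}\mathcal L(x,y,w),\qquad d_r:=\sup_wq_r(w).$$
Weak duality and $Y_s\subseteq\dots\subseteq Y_1$ give
$$-\infty<\min_Bf\le d_1\le\dots\le d_s\le v_s .$$

As in the penalty method of [16], the linear constraints on $y$ are kept explicit. If they were dualized too, the Lagrangian would be affine in the free variable $y$. For $B$ with nonempty interior, a finite dual function would then force $\gamma=0$, and the cardinality constraint would be lost.

**Proposition 3.1.** *Let $y(S):=e-\frac sre_S$. Then*
$$q_r(w)=\min_{|S|\le r}\ \inf_{x\in B}\ \mathcal L(x,y(S),w).$$
*In particular, $q_1(w)$ is the least of the optimal values of $n+1$ convex programs over $B$.*

*Proof.* The map $t\mapsto e-\frac srt$ takes $\{t\in[0,1]^n\mid e^\top t\le r\}$ onto $Y_r$. The vertices of the former polytope are the vectors $e_S$ with $|S|\le r$. Moreover, $\mathcal L$ is affine in $y$ and convex in $x$. ∎

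We call (2.1) *purely quadratic* if $B=\mathbb R^n$, $m=p=0$, and $f$ has the form (2.3). In this case,
$$q_r(\gamma)=-\tfrac12\max_{|S|\le r}\|b-\gamma\circ y(S)\|_\Sigma^2 . \tag{3.1}$$
The choice $S=\emptyset$ shows that $q_r$ has a maximizer in the ellipsoid $\|b-\gamma\|_\Sigma\le\|b\|_\Sigma$. For rational data, the ellipsoid method therefore computes $d_r$ to accuracy $\varepsilon$ in time polynomial in the input size, $n^r$, and $\log(1/\varepsilon)$. For $r=1$, this is polynomial time, whatever the value of $s$. The bound $y\ge0$ changes the situation.

**Theorem 3.2.** *It is NP-hard to compute $d_s$ with an absolute error less than $1/4$, even for purely quadratic problems whose Hessian has condition number at most $3$.*

*Proof.* Let $A$ be the adjacency matrix of a graph with $\nu\ge s\ge2$ vertices. The eigenvalues of $\Sigma_0:=2\nu I+A$ lie in $[\nu,3\nu]$. Let $\Sigma$ be block diagonal with $M:=9\nu^2+1$ copies of $\Sigma_0$, and put $Q:=\Sigma^{-1}$ and $b:=e$. These data can be computed in polynomial time. Define $W:=2\nu s+s(s-1)$.

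*Case 1: The graph has no clique of size $s$.* Then $e_S^\top\Sigma e_S\le W-2$ for all $|S|\le s$. By (3.1), we obtain $d_s\ge q_s(e)\ge-W/2+1$.

*Case 2: The graph has a clique $S$ of size $s$.* The function $q_s$ is concave and invariant under permutations of the blocks. To maximize it, we may therefore assume that every block of $\gamma$ equals $e-\delta$ for some $\delta\in\mathbb R^\nu$. Placing $S$ in the first block, we get
$$\begin{aligned}-2q_s(\gamma)&\ge\|e_S+\delta\circ(e-e_S)\|^2_{\Sigma_0}+(M-1)\|\delta\|^2_{\Sigma_0}\\&\ge W-2\|\Sigma_0e_S\|\,\|\delta\|+9\nu^3\|\delta\|^2\ \ge\ W-1,\end{aligned}$$
because $\|\Sigma_0e_S\|^2\le9\nu^3$. Hence $d_s\le-W/2+1/2$.

An approximation of $d_s$ with error less than $1/4$ thus decides the clique problem. ∎

Under the exponential time hypothesis, cliques of size $s$ cannot be detected in time $\phi(s)\nu^{o(s)}$ for any computable $\phi$, see [9]. Our reduction preserves $s$. Under this hypothesis, the running time $n^{O(r)}$ therefore cannot be improved to $n^{o(r)}$.

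The lower bound on $y$ also decides whether the duality gap can vanish.

**Proposition 3.3.** *Let $m=p=0$. Then the following statements hold:*

*(a) If $f(x)=\sum_if_i(x_i)$ is separable, then $d_s=v_s$.*

*(b) If the problem is purely quadratic and $r<s$, then $d_r=v_s$ holds if and only if $v_s=\min_{\mathbb R^n}f$.*

*Proof.* (a) Take $\gamma=-\nabla f(0)$. Convexity gives $f_i(x_i)+\gamma_ix_i\ge f_i(0)$. Hence $\mathcal L(x,e-e_S,\gamma)\ge f(x\circ e_S)\ge v_s$ for all $x\in B$ and $|S|\le s$.

(b) One implication follows from $q_r(0)=\min f$. Now suppose that $d_r=v_s$, and let $\gamma$ maximize $q_r$. Choose a solution $\hat x$ of (2.1), a set $S$ of size $s$ containing its support, and $\hat y:=e-e_S$. Then $(\hat x,\hat y)$ minimizes $\mathcal L(\cdot,\cdot,\gamma)$ on $\mathbb R^n\times Y_r$. Consequently, $\hat x=\Sigma(b-\gamma\circ\hat y)$, and $\hat y$ maximizes the convex function $\varphi(y):=\frac12\|b-\gamma\circ y\|^2_\Sigma$ on $Y_r$.

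Since $r<s$, we have $\hat y\pm\varepsilon(e_i-e_l)\in Y_r$ for distinct $i,l\in S$ and small $\varepsilon>0$. Thus $\varphi$ is constant on this segment, which forces $\gamma_i=\gamma_l=0$. It follows that $\nabla\varphi(\hat y)=-\gamma\circ\hat x=0$, so $\hat y$ also minimizes $\varphi$. Hence $\varphi$ is constant on $Y_r$. As this set has nonempty interior, we conclude that $\gamma=0$ and $v_s=q_r(0)=\min f$. ∎

## 4 Analysis of the Duality Gap

In this section, we bound $d_r$ from below by the optimal value for a larger cardinality. We start with a rounding lemma. It is in the spirit of pipage and iterated rounding [1, 5], and a similar dimension count at local minimizers appears in [13]. Only the diagonals of the Hessians enter.

**Lemma 4.1.** *Suppose that Definition 2.1(a) holds. Let $u\in B$, $t^0\in[0,1]^n$, $\theta>1$, and*
$$G_j(t):=g_j(t\circ u)+\frac\theta2\sum_{i=1}^nL_{ji}u_i^2\,t_i(1-t_i),\qquad j=0,\dots,m.$$
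*Then there exists $x\in B$ with*
$$g_j(x)\le G_j(t^0)\quad(j=0,\dots,m),\qquad h(x)=h(t^0\circ u),\qquad\|x\|_0\le e^\top t^0+\frac{c\,\theta}{\theta-1}.$$

*Proof.* Consider the polytope
$$P:=\{t\in[0,1]^n\mid e^\top t=e^\top t^0,\ h(t\circ u)=h(t^0\circ u)\}.$$
Note that $t\circ u\in B$ for all $t\in P$. For $\rho>0$, let $t=t^\rho$ minimize on $P$ the $C^2$ function
$$\Phi_\rho(t):=G_0(t)+\rho\sum_{j=1}^m\big(G_j(t)-G_j(t^0)\big)_+^3-\frac1\rho\|t\|^2 .$$
We first bound the size of $F:=\{i\mid0<t_i<1\}$. Let $V$ be the space of vectors $d$ supported in $F$ with
$$e^\top d=0,\qquad\nabla h^\top(u\circ d)=0,\qquad\nabla G_j(t)^\top d=0\quad(j=1,\dots,m).$$
Then $\dim V\ge|F|-c$. Put $\nu_0:=1$, $\nu_j:=3\rho(G_j(t)-G_j(t^0))_+^2$ for $j\ge1$, $U:=\operatorname{diag}(u)$, and
$$H:=\sum_{j=0}^m\nu_j\,U\nabla^2g_j(t\circ u)U\succeq0,\qquad D:=\operatorname{diag}\Big(\theta u_i^2\sum_{j=0}^m\nu_jL_{ji}+\frac2\rho\Big)\succ0 .$$
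For $d\in V$, we have $t\pm\varepsilon d\in P$ for small $\varepsilon>0$, and therefore
$$0\le d^\top\nabla^2\Phi_\rho(t)d=d^\top Hd-d^\top Dd .$$
By the Courant–Fischer theorem, the positive semidefinite matrix $D_{FF}^{-1/2}H_{FF}D_{FF}^{-1/2}$ has at least $|F|-c$ eigenvalues that are at least $1$. On the other hand, Definition 2.1(a) gives $H_{ii}\le D_{ii}/\theta$, so its trace is at most $|F|/\theta$. Hence $|F|\le c\theta/(\theta-1)$. At most $e^\top t^0$ components of $t$ equal $1$, and we obtain
$$\|t^\rho\|_0\le e^\top t^0+\frac{c\,\theta}{\theta-1}.$$

Let $\hat t\in P$ be a limit point of $t^\rho$ as $\rho\to\infty$. It satisfies the same bound, since $\|\cdot\|_0$ is lower semicontinuous. The inequality $\Phi_\rho(t^\rho)\le\Phi_\rho(t^0)$ and the boundedness of $G_0$ on $P$ yield $G_j(\hat t)\le G_j(t^0)$ for $j=0,\dots,m$. Since $g_j(\hat t\circ u)\le G_j(\hat t)$, the point $x:=\hat t\circ u$ has the required properties. ∎

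**Remark 4.2.** Suppose that $f$ is quadratic and $g$ is affine, with $L_{ji}=0$ for $j\ge1$. Then no nonconvex minimization is needed. Start at $t=t^0$. As long as $|F|>c\theta/(\theta-1)$, the count above shows that $\nabla^2G_0$ is not positive definite on $V$. Thus $G_0$ is concave along some nonzero $d\in V$, while $G_1,\dots,G_m$ are constant along $d$. One endpoint of the segment $(t+\mathbb Rd)\cap P$ is no worse than $t$ and has fewer fractional components. Hence at most $n$ eigenvalue computations produce $x$.

The next result puts the lemma into the form in which it is used.

**Proposition 4.3.** *Suppose that Definition 2.1(a) holds. Let $\bar x,a\in B$, $\beta\ge2$, $z\in\mathbb R^n_+$ with $e^\top z\le s$, and $\delta:=\bar x-z\circ a$. Then there exists $x\in B$ with $\|x\|_0\le N(\beta s)$, $\|h(x)-h(\bar x)\|\le C\|\delta\|$, and*
$$g_j(x)\le g_j(\bar x)+\frac1{2\beta}\sum_{i=1}^nL_{ji}z_i(a_i-\bar x_i)^2+C\|\delta\|,\qquad j=0,\dots,m.$$
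*The constant $C$ depends only on $g_0,\dots,g_m$, $h$, the numbers $L_{ji}$, and an upper bound for $\|\bar x\|+\|\delta\|$.*

*Proof.* Put $\theta:=1+\sqrt{c/(\beta s)}$ and $J:=\{i\mid\theta\beta z_i<1\}$, and define
$$(t_i^0,u_i):=\begin{cases}\big(\theta\beta z_i,\ a_i/(\theta\beta)\big)&\text{if }i\in J,\\(1,\ \bar x_i)&\text{otherwise.}\end{cases}$$
Then $u\in B$, $t^0\in[0,1]^n$, and
$$e^\top t^0+\frac{c\,\theta}{\theta-1}\le\theta\beta s+\frac{c\,\theta}{\theta-1}=N(\beta s).$$
The point $\tilde x:=t^0\circ u$ satisfies $\tilde x_i=z_ia_i=\bar x_i-\delta_i$ for $i\in J$ and $\tilde x_i=\bar x_i$ otherwise. Hence $\|\tilde x-\bar x\|\le\|\delta\|$. For $i\notin J$, we have $t_i^0(1-t_i^0)=0$. For $i\in J$, the inequality $\theta\beta\ge2$ gives
$$\theta u_i^2t_i^0(1-t_i^0)=\frac{z_i}\beta a_i^2(1-\theta\beta z_i)\le\frac{z_i}\beta\big(a_i^2-2a_i\tilde x_i\big)\le\frac{z_i}\beta(a_i-\bar x_i)^2+\frac2\beta\tilde x_i\delta_i .$$
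The assertion now follows from Lemma 4.1 and the Lipschitz continuity of $g_j$ and $h$ on bounded sets. ∎

We can now prove the main result. It requires neither a constraint qualification nor the feasibility of (2.1).

**Theorem 4.4.** *Let (2.1) be $(r,\kappa)$-conditioned, and let $K:=\max\{2s,\kappa s^2/r\}$. Then*
$$v_{N(K)}\le d_r\le v_s .$$

*Proof.* Only the first inequality has to be shown, and we may assume $d_r<\infty$. We begin with the classical description of a dual value by convexification, cf. [17]. Let $\mathcal C$ be the convex hull of all vectors
$$\big(f(x)+\xi_0,\ g(x)+\xi,\ h(x),\ x\circ y(S)\big),\qquad x\in B,\quad|S|\le r,\quad(\xi_0,\xi)\ge0 .$$

We claim that $(d_r,0,0,0)\in\operatorname{cl}\mathcal C$. Otherwise, strict separation gives $\lambda_0\ge0$, $\lambda\ge0$, $\mu$, $\gamma$, and $\eta>0$ such that
$$\lambda_0f(x)+\lambda^\top g(x)+\mu^\top h(x)+\gamma^\top(x\circ y(S))\ge\lambda_0d_r+\eta$$
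for all $x\in B$ and $|S|\le r$. Choose $\tau>0$ with $\tau(d_r-\min_Bf)<\eta$, add the inequality $\tau f(x)\ge\tau\min_Bf$, and divide by $\lambda_0+\tau$. By Proposition 3.1, this produces a multiplier $w$ with $q_r(w)>d_r$, a contradiction.

Consequently, for each $\varepsilon\in(0,1)$, there is a random pair $(X,S)$ taking finitely many values, with $X\in B$ and $|S|\le r$, such that
$$\mathbb Ef(X)\le d_r+\varepsilon,\quad\mathbb Eg(X)\le\varepsilon e,\quad\|\mathbb Eh(X)\|\le\varepsilon,\quad\|\mathbb E[X\circ y(S)]\|\le\varepsilon. \tag{4.1}$$
Define
$$\bar x:=\mathbb EX,\qquad z_i:=\frac sr\,\mathbb P(i\in S),\qquad a_i:=\mathbb E[X_i\mid i\in S],$$
with $a_i:=0$ if $z_i=0$. Then $\bar x,a\in B$ and $e^\top z\le s$. Moreover, $h(\bar x)=\mathbb Eh(X)$, and the vector $\delta:=\bar x-z\circ a=\mathbb E[X\circ y(S)]$ has norm at most $\varepsilon$.

Now apply Definition 2.1(b) with $x=\bar x$, $u=X$, and the random set $S$, and take expectations. The gradient term vanishes. With $\beta:=\max\{2,\kappa s/r\}=K/s$, Jensen's inequality gives
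$$\begin{aligned}\mathbb Eg_j(X)&\ge g_j(\bar x)+\frac1{2\kappa}\sum_{i=1}^nL_{ji}\,\mathbb E\big[\mathbf 1_{\{i\in S\}}(X_i-\bar x_i)^2\big]\\&\ge g_j(\bar x)+\frac1{2\beta}\sum_{i=1}^nL_{ji}z_i(a_i-\bar x_i)^2\end{aligned} \tag{4.2}$$
for $j=0,\dots,m$. In particular, $f(\bar x)\le d_r+1$, so $\bar x$ is bounded independently of $\varepsilon$.

Proposition 4.3, together with (4.1) and (4.2), yields $x^\varepsilon\in B$ with
$$\|x^\varepsilon\|_0\le N(K),\quad f(x^\varepsilon)\le d_r+C'\varepsilon,\quad g(x^\varepsilon)\le C'\varepsilon e,\quad\|h(x^\varepsilon)\|\le C'\varepsilon,$$
where $C'$ is independent of $\varepsilon$. These points lie in a sublevel set of $f$ and thus have a limit point $\hat x\in B$ as $\varepsilon\downarrow0$. It satisfies $g(\hat x)\le0$, $h(\hat x)=0$, $\|\hat x\|_0\le N(K)$, and $f(\hat x)\le d_r$. ∎

For the reformulation without a lower bound on $y$, we obtain the following.

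**Corollary 4.5.** *If $s\ge2$ and (2.1) is $(1,\kappa)$-conditioned, then $v_k\le d_1\le v_s$ for $k=(s\sqrt\kappa+\sqrt{m+p+1})^2$.*

If $B$ is bounded, then $\mathcal C$ is closed, and (4.1) holds with $\varepsilon=0$ whenever $d_r$ is finite. By Jensen's inequality, one value of $X$ for each set $S$ suffices. Conversely, any such distribution satisfies $q_r\le\mathbb Ef(X)$. Hence $d_1$ is the optimal value of the convex program
$$\begin{aligned}\min_{\pi,\,u^0,\dots,u^n}\ &\sum_{i=0}^n\pi_if(u^i/\pi_i)\\\text{s.t.}\quad&\sum_{i=0}^n\pi_ig(u^i/\pi_i)\le0,\qquad h\Big(\sum_{i=0}^nu^i\Big)=0,\qquad\sum_{i=0}^nu^i_l=s\,u^l_l\quad(l=1,\dots,n),\\&\pi\ge0,\qquad\sum_{i=0}^n\pi_i=1,\qquad u^i\in\pi_iB\quad(i=0,\dots,n),\end{aligned} \tag{4.3}$$
where terms with $\pi_i=0$ are read as zero.

As an illustration, consider the portfolio problem of [15, Section 5.2]. It has two linear inequalities besides its bounds. Assume that it is feasible, that $s\ge2$, and that the covariance matrix is positive definite with largest variance inflation factor $\kappa$. Then (4.3) is a second-order cone program. Remark 4.2 turns its solution into a portfolio of at most $(s\sqrt\kappa+\sqrt3)^2$ assets that satisfies all linear constraints and is no riskier than the best portfolio of $s$ assets.

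We next show that the term $\kappa s^2/r$ cannot be improved, not even by a constant factor.

**Theorem 4.6.** *Let $1\le r\le s$, $\kappa\ge1$, and $0\le k<\kappa s^2/r$. Then there is a purely quadratic $(r,\kappa)$-conditioned problem with $d_r<v_k$.*

*Proof.* Put $K_0:=\kappa s^2/r$ and $\omega:=(\kappa-1)/r$. For even $n>\max\{2s,k\}$, let
$$\Sigma:=I+\omega ee^\top,\qquad Q=\Sigma^{-1}=I-\frac\omega{1+n\omega}ee^\top,\qquad b:=(1,\dots,1,-1,\dots,-1)^\top, \tag{4.4}$$
where $e^\top b=0$. By (2.4) with $L_{0i}=1$, the problem is $(r,\kappa)$-conditioned. If $\|x\|_0\le k$, then $x^\top Qx\ge(1-k/n)\|x\|^2$ and $b^\top x\le\sqrt k\|x\|$. Therefore,
$$v_k\ge-\frac k{2(1-k/n)}. \tag{4.5}$$

The concave function (3.1) is invariant under permutations within each half of the coordinates. It is also invariant under exchanging the two halves and changing the sign of $\gamma$. By averaging, it has a maximizer of the form $\gamma=\tau b$. Choosing a set $S$ of size $r$ in the first half and using $\Sigma b=b$, we find
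$$-2q_r(\tau b)\ge\Big\|(1-\tau)b+\frac{\tau s}re_S\Big\|^2_\Sigma=n(1-\tau)^2+2s\tau(1-\tau)+K_0\tau^2\ge\frac{nK_0-s^2}{n-2s+K_0},$$
where the last step is minimization over $\tau$. Since also $q_r(b)=-K_0/2$, we have $d_r\to-K_0/2$ as $n\to\infty$. The right-hand side of (4.5) tends to $-k/2>-K_0/2$, so the assertion holds for large $n$. ∎

The dependence on the number of constraints cannot be removed either. Let $B=\mathbb R^n$, $f(x)=\frac12\|x\|^2$, and $h_i(x)=x_i-1$ for $i=1,\dots,p$. Averaging $\mathcal L$ over the $p$ points $(pe_i,e-e_i)$ gives $d_r\le p^2/2$, whereas $v_k=\infty$ for $k<p$.

**Remark 4.7.** Corollary 4.5 has no analogue for the perspective relaxation [12]. For a diagonal matrix $0\preceq D\preceq Q$, that relaxation minimizes
$$\tfrac12x^\top(Q-D)x-b^\top x+\tfrac12\sum_iD_{ii}x_i^2/z_i$$
over $x\in\mathbb R^n$ and $z\in[0,1]^n$ with $e^\top z\le s$. Consider (4.4) with $r=1$ and $\kappa>1$. Every admissible $D$ satisfies $\operatorname{tr}D\le e^\top Qe\le1/\omega$. The choice $z=\frac sne$ and $x=\tau b$ with $\tau=s\omega/(1+s\omega)$ then gives a value of at most $-n\tau/2$. Thus the best perspective bound tends to $-\infty$ as $n\to\infty$, while $d_1\ge-\kappa s^2/2$.

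## 5 A Multiplier Method

For $r=s$, the cardinality in Theorem 4.4 is of order $\kappa s+c$, but $d_s$ is NP-hard to compute. We now show that essentially the same guarantee, with $2\kappa$ in place of $\kappa$, can be reached by a multiplier method with one convex subproblem per iteration. The method combines primal averaging in dual subgradient schemes [21] with an inexact oracle, in the spirit of [8].

In this section, $B$ is bounded, and (2.1) is feasible and $(s,\kappa)$-conditioned with known constants $\kappa$ and $L_{ji}$.

**Algorithm 5.1** (Multiplier Method with Rounding).

(S₀) **Initialization:** Choose $M\in\mathbb N$. Set $\alpha:=M^{-1/3}$, $w^1=(\lambda^1,\mu^1,\gamma^1):=0$, and $k\leftarrow1$.

(S₁) **Convex subproblem:** Compute a minimizer $x^k$ of $\mathcal L(\cdot,e,w^k)$ on $B$.

(S₂) **Choice of a support:** For each $i$, put $\Lambda_i^k:=L_{0i}+\sum_{j=1}^m\lambda_j^kL_{ji}$, and let $a_i^k$ attain
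$$\sigma_i^k:=\min_{a\in B_i}\Big\{\frac{\Lambda_i^k}{2\kappa}(a-x_i^k)^2-\gamma_i^ka\Big\}.$$
By sorting, find a set $S_k$ that minimizes $\sum_{i\in S}\sigma_i^k$ subject to $|S|\le s$. Set
$$\ell_k:=\mathcal L(x^k,e,w^k)+\sum_{i\in S_k}\sigma_i^k .$$

(S₃) **Update of the multipliers:** For $j=0,\dots,m$, let
$$R_j^k:=g_j(x^k)+\frac1{2\kappa}\sum_{i\in S_k}L_{ji}(a_i^k-x_i^k)^2,$$
and set
$$\lambda_j^{k+1}:=(\lambda_j^k+\alpha R_j^k)_+\ \ (j\ge1),\quad\mu^{k+1}:=\mu^k+\alpha h(x^k),\quad\gamma^{k+1}:=\gamma^k+\alpha(x^k-a^k\circ e_{S_k}).$$
If $k<M$, set $k\leftarrow k+1$ and go to (S₁).

(S₄) **Rounding:** Let $\bar x$ be the mean of $x^1,\dots,x^M$. Let $z_i$ be the fraction of iterations with $i\in S_k$, and let $a_i$ be the mean of $a_i^k$ over these iterations, with $a_i:=0$ if there are none. Return $\ell:=\max_k\ell_k$ and the point $\hat x^M$ given by Proposition 4.3 with $\beta=2\kappa$.

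For quadratic programs, (S₄) is carried out by Remark 4.2. For general nonlinear data, we make no claim about its cost.

**Theorem 5.2.** *Under the assumptions of this section, there is a constant $C$, independent of $M$, such that the output of Algorithm 5.1 satisfies $\ell\le d_s\le v_s$, $\hat x^M\in B$, $\|\hat x^M\|_0\le N(2\kappa s)$, and*
$$f(\hat x^M)\le\ell+CM^{-1/3},\qquad\|g(\hat x^M)_+\|+\|h(\hat x^M)\|\le CM^{-1/3}.$$
*In particular, every limit point $\hat x$ of $\{\hat x^M\}$ satisfies $g(\hat x)\le0$, $h(\hat x)=0$, $\|\hat x\|_0\le N(2\kappa s)$, and $f(\hat x)\le v_s$.*

*Proof.* Let $u\in B$ and $|S|\le s$. The optimality condition for $x^k$ and Definition 2.1(b) imply
$$\mathcal L(u,e-e_S,w^k)\ge\mathcal L(x^k,e,w^k)+\sum_{i\in S}\Big(\frac{\Lambda_i^k}{2\kappa}(u_i-x_i^k)^2-\gamma_i^ku_i\Big)\ge\ell_k .$$
By Proposition 3.1, we get $\ell_k\le q_s(w^k)$ and hence $\ell\le d_s$.

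Next, let
$$\Delta^k:=\big(R_1^k,\dots,R_m^k,\ h(x^k),\ x^k-a^k\circ e_{S_k}\big).$$
Since $B$ is bounded, $\|\Delta^k\|\le\Gamma$ for some $\Gamma$ independent of $k$ and $M$. By construction, $\ell_k=R_0^k+(w^k)^\top\Delta^k$. Therefore,
$$\|w^{k+1}\|^2\le\|w^k+\alpha\Delta^k\|^2\le\|w^k\|^2+2\alpha(\ell-R_0^k)+\alpha^2\Gamma^2 .$$
Denote the mean of $R_j^1,\dots,R_j^M$ by $\bar R_j$. Summation gives
$$\|w^{M+1}\|^2\le2\alpha M(\ell-\bar R_0)+\alpha^2M\Gamma^2 . \tag{5.1}$$
This shows $\bar R_0\le\ell+\alpha\Gamma^2/2$. Since (2.1) is feasible, we also have $\ell-\bar R_0\le\max_Bf-\min_Bf$. Hence (5.1) yields $\|w^{M+1}\|/(\alpha M)=O(M^{-1/3})$. The updates in (S₃) give
$$\bar R_j\le\frac{\lambda_j^{M+1}}{\alpha M}\quad(j\ge1),\qquad h(\bar x)=\frac{\mu^{M+1}}{\alpha M},\qquad\bar x-z\circ a=\frac{\gamma^{M+1}}{\alpha M},$$
and all right-hand sides are $O(M^{-1/3})$.

Finally, apply Definition 2.1(b) with $x=\bar x$, $u=x^k$, and $S=S_k$, and average over $k$. The inequality $\xi^2+\eta^2\ge\frac12(\xi+\eta)^2$ and Jensen's inequality lead to
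$$\begin{aligned}\bar R_j&\ge g_j(\bar x)+\frac1{2\kappa M}\sum_{k=1}^M\sum_{i\in S_k}L_{ji}\big[(x_i^k-\bar x_i)^2+(a_i^k-x_i^k)^2\big]\\&\ge g_j(\bar x)+\frac1{4\kappa}\sum_{i=1}^nL_{ji}z_i(a_i-\bar x_i)^2\end{aligned}$$
for $j=0,\dots,m$. Since $\bar x,a\in B$ and $e^\top z\le s$, Proposition 4.3 with $\beta=2\kappa$ completes the proof. ∎

**Example 5.3.** Let $m=p=0$, and let $f$ have the form (2.3), where $Q$ is block diagonal with blocks $(I+\frac1see^\top)^{-1}$ of sizes $2,3,\dots,\nu$. Then $\nu$ is of order $\sqrt n$. By (2.4), the problem is $(s,2)$-conditioned, so Theorem 5.2 gives at most $(2\sqrt s+1)^2$ nonzeros.

On the other hand, the block of size $k$ has the eigenvalues $1$ and $(1+k/s)^{-1}$. For $2\le k\le\nu$, the condition number of $Q$ restricted to vectors with $k$ nonzeros is therefore at least $1+k/s$. A guarantee that requires $k$ to be at least $s$ times this number applies only for $k>\nu$.

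## 6 Final Remarks

The bound $y\ge0$ plays no role in the stationarity theory of [15], but it governs the Lagrangian dual. With it, the dual is exact for separable convex problems with bound constraints and NP-hard in general. Without it, the dual function reduces to $n+1$ convex programs, and the dual value is at least as large as the optimal value for roughly $\kappa s^2$ nonzeros when there are few constraints.

The lower estimate of Theorem 4.4 carries over to the Powell–Hestenes–Rockafellar augmented dual over $B\times Y_r$ for every penalty parameter, since the augmented Lagrangian dominates $\mathcal L$. Its subproblems are nonconvex, however, and our results say nothing about the points that a local solver finds for them.

We do not know whether the mixed term $2\sqrt{cK}$ in $N(K)$ or the factor $2$ in Theorem 5.2 is necessary. The practical strength of $d_1$ as a bound in branch-and-bound methods also remains to be tested.

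## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8:307–328, 2004.

[2] A. Askari, A. d'Aspremont, and L. El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742, 2021.

[3] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.*, 22, 2021.

[4] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.

[5] N. Bansal. On a generalization of iterated and randomized rounding. In *Proc. 51st ACM Symposium on Theory of Computing*, 2019.

[6] E. G. Birgin and J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404, 2026.

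[7] O. P. Burdakov, C. Kanzow, and A. Schwartz. Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. *SIAM J. Optim.*, 26:397–425, 2016.

[8] R. Carr and S. Vempala. Randomized metarounding. *Random Structures Algorithms*, 20:343–352, 2002.

[9] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.*, 72:1346–1367, 2006.

[10] D. Cifuentes and Z. Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215, 2026.

[11] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In *Proc. 28th International Conference on Machine Learning*, 2011.

[12] A. Frangioni and C. Gentile. SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. *Oper. Res. Lett.*, 35:181–185, 2007.

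[13] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

[14] X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. arXiv:2105.08317, 2021.

[15] C. Kanzow, A. B. Raharja, and A. Schwartz. An augmented Lagrangian method for cardinality-constrained optimization problems. *J. Optim. Theory Appl.*, 189:793–813, 2021.

[16] N. Krejić, E. H. M. Krulikovski, and M. Raydan. A low-cost alternating projection approach for a continuous formulation of convex and cardinality constrained optimization. arXiv:2209.02756, 2022.

[17] C. Lemaréchal and A. Renaud. A geometric study of duality gaps, with applications. *Math. Program.*, 90:399–427, 2001.

[18] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

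[19] H. Liu and R. Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference*, 9:899–933, 2020.

[20] J. C. A. Medeiros, A. A. Ribeiro, M. Sachine, and L. D. Secchin. A practical second-order optimality condition for cardinality-constrained problems with application to an augmented Lagrangian method. *Optimization Online*, 2022, updated 2025.

[21] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 19:1757–1780, 2009.

[22] A. Wiegele and S. Zhao. Tight SDP relaxations for cardinality-constrained problems. arXiv:2107.11338, 2021.

[23] S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
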